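# A memory threshold for conjugate gradient and other first-order techniques in high-dimensional vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low storage is the usual reason for choosing a conjugate gradient technique, yet the vector versions work with the whole $m\times n$ Jacobian. We determine what this storage buys. The task is to find an $\varepsilon$-Pareto critical point at which none of $m$ smooth, possibly nonconvex objectives is worse than at the start. The cost is the number of evaluations of single objectives and their gradients. Let $T=L\Delta/\varepsilon^2$, where $L$ is the Lipschitz constant of the gradients and $\Delta$ bounds the possible common decrease. Suppose that $m$ and $T$ exceed an absolute constant, that initial gradients of order $\sqrt m\,T\varepsilon$ are allowed, and that $n$ is polynomially large. We prove that every randomized algorithm with at most $cmn$ bits of memory needs $\Omega(mT)$ evaluations. A sketched version of the YPR conjugate gradient technique, with fixed step length, attains this bound while storing $O(1)$ vectors. For $T\ge m^3$, storing $O(m)$ vectors lowers the optimal cost to $\Theta(\sqrt m\,T)$. In this regime, up to constants and a logarithmic word length, the trade-off between memory and evaluations has a single step, located at the size of the Jacobian.

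2020 *Mathematics Subject Classification.* 90C29, 90C26, 90C60, 68Q17.

*Key words and phrases.* Conjugate gradient method; vector optimization; limited memory; evaluation complexity; lower bound.

## 1. Introduction

A conjugate gradient (CG) technique for one function of $n$ variables keeps only a few vectors. For smooth nonconvex functions, such a memory restriction costs nothing in the worst case. Gradient descent reaches $\|\nabla f\|\le\varepsilon$ in $O(L\Delta/\varepsilon^2)$ evaluations, and in high dimension no algorithm does better, whatever its memory [4].

Consider now the vector optimization problem (VOP)
$$\text{Minimize}_Q\ F(z)=(f_1(z),\dots,f_m(z)),\qquad z\in\mathbb R^n,\quad Q=\mathbb R^m_+. \tag{1.1}$$
Lucambio Pérez and Prudente [13] extended CG techniques to VOPs through the directions $d_k=u(z_k)+\beta_kd_{k-1}$, where $u$ is the steepest descent direction. Yahaya, Kumam and Abubakar [23] obtained sufficient descent without line search from the positive part of
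$$\beta_k^{YPR}=\frac{-\mu_1\zeta(z_k,u(z_k))-|\zeta(z_{k-1},u(z_k))|}{\mu_2|\zeta(z_k,d_{k-1})|-\zeta(z_{k-1},u(z_{k-1}))}. \tag{1.2}$$
The maps $u$ and $\zeta$ are recalled in Section 2.

The authors of [23] motivate their techniques by low memory use, and they measure efficiency by counting each objective and each gradient separately. However, the quadratic program from which they compute $u(z_k)$ has the entire Jacobian as its data. This raises two questions. Can a vector CG technique run in the memory of a scalar one? If so, does it lose efficiency against algorithms with more memory?

Earlier complexity results for VOPs do not restrict memory. Steepest descent needs $O(T)$ Jacobians [12], where $T=L\Delta/\varepsilon^2$, and Sampaio [20] showed that this order is optimal. Counted objective by objective, these bounds are $O(mT)$ and $\Omega(T)$. Oliveira and Takahashi [16] removed the factor $m$ for a guarantee that concerns criticality alone.

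For an average of $m$ smooth functions, the optimal cost is of order $mT$ for deterministic algorithms [9] and $m+\sqrt m\,T$ for randomized ones [10, 18]. Both orders are attained with a few vectors.

Lower bounds involving memory were asked for by Woodworth and Srebro [22]. They have been obtained for nonsmooth convex minimization and feasibility problems [3, 6, 14], and for linear prediction from a data stream [8]. We know of no such bound for smooth VOPs.

Let $N(S)$ be the number of evaluations that a randomized algorithm with $S$ bits needs to find an $\varepsilon$-critical point in the initial level set. Let $\gamma$ bound the initial gradients, and put $\Gamma=m+T+\gamma/\varepsilon$ and $b=\log\Gamma$. We prove that, for suitable absolute constants $c$ and $C$,
$$N(S)=\begin{cases}\Theta(mT),& Cnb\le S\le cmn,\\[2pt] \Theta(\sqrt m\,T),& S\ge Cmnb,\end{cases} \tag{1.3}$$
provided that $m\ge C$, $T\ge m^3$, $\gamma\ge C\sqrt m\,T\varepsilon$ and $n\ge\Gamma^3$.

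The main contribution is the lower bound in the first line. It holds for all $T\ge C$ and places no restriction on the form of the algorithm. The matching upper bound comes from a version of the YPR technique. Thus room for a small constant fraction of $m$ vectors, at a bounded number of bits per entry, gives no better order than this technique achieves with a few vectors.

Section 2 describes the model and collects standard facts. Section 3 proves the four bounds in (1.3). Section 4 compares the techniques and discusses the assumptions, and Section 5 concludes.

## 2. Preliminaries

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Put
$$\zeta(z,d)=\max_i\langle\nabla f_i(z),d\rangle,\qquad u(z)=\arg\min_d\{\zeta(z,d)+\tfrac12\|d\|^2\}.$$
It is standard [11] that $-u(z)$ is the element of least norm in the convex hull of the gradients. Consequently,
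$$\zeta(z,u(z))=-\|u(z)\|^2,\qquad \|u(z)\|\ge-\zeta(z,d)/\|d\|\quad(d\ne0). \tag{2.1}$$
We take the origin as the starting point and measure the objectives from their initial values.

**Definition 2.1.** A map $F:\mathbb R^n\to\mathbb R^m$ is *admissible* if $F(0)=0$, each $\nabla f_i$ is $L$-Lipschitz, $\|\nabla f_i(0)\|\le\gamma$, and $\max_i f_i(z)\ge-\Delta$ for all $z$. A *solution* is a point $z$ with $\max_if_i(z)\le0$ and $\|u(z)\|\le\varepsilon$.

The following model is that of [14, 22], with one objective evaluated at a time.

**Definition 2.2.** An *$S$-bit algorithm* has a state in $\{0,1\}^S$. At each step it chooses $(i,z)$ from its state, receives $f_i(z)$ and $\nabla f_i(z)$, and updates its state. After $N$ such *evaluations* it chooses an output from its state. All these maps are arbitrary measurable maps, which may depend on the step number and on a random string that is not charged to memory. We write $N(S)$ for the least $N$ for which some $S$-bit algorithm outputs a solution with probability at least $2/3$ for every admissible $F$.

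A *sweep* consists of the $m$ evaluations at one point. Throughout, $m\ge2$, $T\ge1$, and $\Gamma$ and $b$ are as in the introduction.

**Remark 2.1.** Replacing $F$ by $(L/\varepsilon^2)F(\varepsilon z/L)$ changes $(L,\Delta,\gamma,\varepsilon)$ into $(1,T,\gamma/\varepsilon,1)$. By the volume bound for nets, a vector in $\mathbb R^p$ of norm at most $\Gamma^{O(1)}$ can be stored with error $\Gamma^{-O(1)}$ in $O(pb)$ bits. We call this *rounding*.

**Lemma 2.1** (see [2, 7, 21]).

(a) *If $g\sim\mathcal N(0,I_p/p)$, then $\mathbb P(\|g-x\|\le t)\le(2t)^p$ for all $x$ and $t>0$, and $\mathbb P(\|g\|>4)\le e^{-6p}$.*

(b) *If $A\in\mathbb R^{k\times p}$ has independent $\mathcal N(0,1/p)$ entries and $p\ge24k$, then its singular values lie in $[1/2,2]$ with probability at least $1-2e^{-p/32}$.*

(c) *If $\kappa$ is uniform on the sphere of radius $10$ in $\mathbb R^D$, then $\mathbb P(\|w-\kappa\|\le3)\le e^{-D/3}$ for all $w$.*

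(d) *Let $V\subset\mathbb R^n$ be a subspace of dimension at most $m$, let $t$ be a positive even integer, and let $0<\tau<1$. Let $\Pi$ have $\ell=\lceil Ct/\tau^2\rceil$ rows and $2t$-wise independent uniform entries $\pm\ell^{-1/2}$. With probability at least $1-9^m10^{-t}$, we have $|\|\Pi x\|^2-\|x\|^2|\le\tau\|x\|^2$ on $V$. Such a matrix is specified by $O(t\log(n\ell))$ random bits.*

In (c), the event lies in a cap whose angular radius has cosine $0.82$. In (d), for a unit vector $x$, the $t$-th moment of $\|\Pi x\|^2-1$ is the same as under full independence, and hence is at most $(C\sqrt{t/\ell})^t$. Markov's inequality and a $1/4$-net give the claim.

**Lemma 2.2.** *Let $s>0$ and $\phi(v)=s\log\sum_{i=1}^me^{v_i/s}$. Then $\nabla\phi(v)$ is a probability vector, $\max_iv_i\le\phi(v)\le\max_iv_i+s\log m$, and*
$$\frac s2\|\nabla\phi(v')-\nabla\phi(v)\|_1^2\le\phi(v')-\phi(v)-\langle\nabla\phi(v),v'-v\rangle\le\frac{\|v'-v\|_\infty^2}{2s}.$$

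The left inequality is Pinsker's inequality. The right one holds because the Hessian form of $\phi$ is a variance divided by $s$.

## 3. Main results

The upper bounds hold for all values of the parameters. In their proofs we take $L=\varepsilon=1$, by Remark 2.1. The lower bounds use the following assumption, in which $C_0$ is a sufficiently large absolute constant.

**Assumption 3.1.** *We have $m\ge C_0$, $T\ge C_0$, $\gamma\ge C_0\sqrt m\,T\varepsilon$ and $n\ge C_0(m+T\log(mT))$.*

### 3.1. A CG technique that does not store the Jacobian

We compute $u(z)$ by iterative sketching, an idea from least squares [7, 19]. A parameter $B\in[2,\Gamma]$ controls the size of the sketch. Put $\eta=10^{-3}/(25\Gamma)$.

**Lemma 3.1.** *Suppose that all gradients at $z$ have norm at most $25\Gamma$. With $O(b/\log B)$ sweeps and $O((n+Bm(m+b))b)$ bits, one can compute $\tilde u$ such that $\|\tilde u-u(z)\|\le\eta$ with probability at least $1-10^{-4}/T$.*

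*Proof.* Let $G$ have the gradients as its columns. Put $P(\lambda)=\frac12\|G\lambda\|^2$, and let $\lambda^*$ minimize $P$ on the unit simplex. Then $u(z)=-G\lambda^*$, and optimality gives
$$P(\lambda)-P(\lambda^*)\ge P(\lambda-\lambda^*) \tag{3.1}$$
on the simplex.

Take $\Pi$ from Lemma 2.1(d), with $V$ the range of $G$, $\tau=B^{-1/2}/4$ and $t=2\lceil m+\log(10^4T)\rceil$. One sweep stores $\Pi G$. With the required probability, the form $\widehat P(\lambda)=\|\Pi G\lambda\|^2/(2-2\tau)$ satisfies $P\le\widehat P\le(1+3\tau)P$.

Given $\lambda$ in the simplex, one sweep accumulates $G\lambda$ and another computes $\nabla P(\lambda)=G^TG\lambda$. Let $\lambda^+$ minimize
$$P(\lambda)+\langle\nabla P(\lambda),\mu-\lambda\rangle+\widehat P(\mu-\lambda)$$
over $\mu$ in the simplex. This function lies between $P(\mu)$ and $P(\mu)+3\tau P(\mu-\lambda)$. Comparing with $\mu=\lambda^*$ and using (3.1), we get
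$$P(\lambda^+)-P(\lambda^*)\le B^{-1/2}\big(P(\lambda)-P(\lambda^*)\big).$$

All stored quantities have norm $\Gamma^{O(1)}$. Rounding them with error $\Gamma^{-C}$ therefore adds at most $\eta^2/100$ to the right side. After $O(b/\log B)$ repetitions the gap is at most $\eta^2/8$, and (3.1) gives $\|G\lambda+u(z)\|\le\eta/2$. A last sweep computes $-G\lambda$ with error at most $\eta/2$. □

Fix $0<\mu_1\le1/2$ and $\mu_2\ge2\mu_1$. This includes the values used in the experiments of [23].

**Algorithm 1: Sketched YPR technique**

**Step 0.** Set $z_1=0$, $d_0=0$, $\beta_1=0$ and $k=1$.

**Step 1.** Compute $\tilde u_k$ at $z_k$ by Lemma 3.1, with a fresh sketch. If $\|\tilde u_k\|\le3/4$, output $z_k$.

**Step 2.** If $k\ge2$, use sweeps at $z_k$ and $z_{k-1}$ to evaluate the positive part of (1.2), with $\tilde u$ in place of $u$. Let $\beta_k\ge0$ approximate it from below.

**Step 3.** Set $d_k=\tilde u_k+\beta_kd_{k-1}$ and $z_{k+1}=z_k+d_k/(9\|d_k\|)$, rounding each with error at most $\eta$. Increase $k$ and return to Step 1.

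**Theorem 3.1.** *If $2\le B\le\Gamma$ and $S\ge C(n+Bm(m+b))b$, then $N(S)\le CmTb/\log B$. In particular, $N(S)\le CmT$ when $n\ge\Gamma^3$ and $S\ge Cnb$.*

*Proof.* We argue by induction, as long as the calls to Lemma 3.1 succeed and $k\le200T+1$. The points involved have norm at most $25T$, so their gradients have norm at most $25\Gamma$.

Suppose that iteration $k$ does not stop, and put $a_k=-\zeta(z_k,\tilde u_k)$. Then $\|u(z_k)\|\ge0.749$ and $a_k\ge\|u(z_k)\|^2-10^{-3}\ge0.56$. Formula (1.2) gives
$$\beta_k|\zeta(z_k,d_{k-1})|\le a_k/2,\qquad \beta_k\le a_k/(2a_{k-1}).$$
Hence $\zeta(z_k,d_k)\le-a_k/2+10^{-3}\le-a_k/3$, and
$$\frac{\|d_k\|}{a_k}\le\frac{\|u(z_k)\|+0.002}{\|u(z_k)\|^2-0.001}+\frac{\|d_{k-1}\|}{2a_{k-1}}\le\frac32+\frac32=3.$$
The terms involving $d_{k-1}$ are absent for $k=1$.

Thus $\zeta(z_k,d_k)\le-\|d_k\|/9$, and every objective decreases by at least $1/81-1/162-10^{-3}>1/200$. Since $\max_if_i\ge-T$, there are at most $200T$ such steps. The output is a solution, and the probability that some call fails is below $0.03$. For the last assertion, take $B=\Gamma$. □

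### 3.2. A faster technique that stores the Jacobian

The next technique combines a recursive gradient estimator [10, 15] with sampling from softmax weights in a small ball [5]. It treats the stored linear parts of the objectives without sampling. This makes its number of evaluations independent of $\gamma$.

In this subsection, put
$$q=\lceil\sqrt m\rceil,\qquad\delta=1/100,\qquad r=q\delta,\qquad s=q^4,\qquad\eta=10^{-5}/m,$$
and let $\Phi=\phi\circ F$, with $\phi$ from Lemma 2.2. Answers are stored with error at most $\eta$. Points at which sweeps are made are rounded so finely that values and gradients change by at most $\eta$.

**Algorithm 2: Sampling around a stored Jacobian**

**Step 0.** Starting from $w=0$, repeat the following $\lceil4s(1+\log m)\rceil$ times. Make a sweep at $w$, and let $g$ be the convex combination of the stored gradients with least norm. If $\|g\|\le0.8$, output $w$. Otherwise replace $w$ by $w-g/(2\|g\|)$.

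**Step 1.** Store the values $\tilde F$ and the Jacobian $\tilde J$ at $w$. Put $\psi(x)=\phi(\tilde F+\tilde Jx)$ and $\lambda(x)=\nabla\phi(\tilde F+\tilde Jx)$. Let $x^*$ minimize $\psi$ on $\|x\|\le r$. If $\psi(x^*)\le\psi(0)-2r^2$, set $x=x^*$ and go to Step 3.

**Step 2.** Set $x_0=g_0=0$. For $k=0,1,\dots$, let $x_{k+1}$ minimize $\psi(x)+\langle g_k,x\rangle$ on $\|x-x_k\|\le\delta$. If
$$\|\nabla\psi(x_{k+1})+g_k\|\le1/2 \tag{3.2}$$
or $k+1=q$, set $x=x_{k+1}$ and go to Step 3. Otherwise draw $q$ independent indices $i$ from $\lambda(x^*)$. Obtain $g_{k+1}$ by adding to $g_k$ the average of $\nabla f_i(w+x_{k+1})-\nabla f_i(w+x_k)$ over these indices.

**Step 3.** Make a sweep at the rounded point $w'=w+x$. Output $w'$ if its stored values are at most $-1$ and its stored gradients have a convex combination of norm at most $0.8$. Otherwise, replace $w$ by $w'$ if the computed value of $\Phi$ has dropped by at least $r/200$. Return to Step 1.

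**Theorem 3.2.** *If $S\ge Cmnb$, then $N(S)\le C(\sqrt m\,T+m^3\log m)$.*

*Proof.* Each move in Step 0 lowers all objectives by at least $1/4$. This step costs $O(m^3\log m)$ evaluations and ends with a solution or with $\Phi(w)\le-s$. Each later replacement of $w$ lowers $\Phi$ by at least $r/400$, so there are at most $400T/r$ replacements. Every output is a solution.

We show that each round of Steps 1–3 gives an output or a replacement with probability at least $3/4$. Write $F(w+x)=\tilde F+\tilde Jx+h(x)$. On $\|x\|\le r$ we have $|h_i|\le r^2$ and $\|\nabla h_i\|\le2r$. If the test in Step 1 holds, then $\Phi(w+x)\le\psi(0)-r^2\le\psi(0)-r/100$, which suffices.

Suppose that the test fails, and put $\bar\lambda=\lambda(x^*)$. Lemma 2.2 and the optimality of $x^*$ give $\frac s2\|\lambda(x)-\bar\lambda\|_1^2\le\psi(x)-\psi(x^*)$ on the ball. Therefore
$$\|x\|\le r,\quad\psi(x)\le\psi(0)+2r^2\quad\Longrightarrow\quad\|\lambda(x)-\bar\lambda\|_1\le\frac{3}{10^4r}. \tag{3.3}$$

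Let $R=\sum_i\bar\lambda_ih_i$. Apart from rounding errors of total size at most $(2q+1)\eta\le\delta$, the sequence $g_k-\nabla R(x_k)$ is a martingale starting at zero. It has at most $q$ increments, each with second moment at most $\delta^2/q$. By the maximal inequality, with probability at least $3/4$ we have $\|g_k-\nabla R(x_k)\|\le3\delta$ for all $k$. Assume this event.

Convexity of $\psi$ and the optimality condition for $x_{k+1}$ give
$$(\psi+R)(x_{k+1})-(\psi+R)(x_k)\le-\delta\|\nabla\psi(x_{k+1})+g_k\|+\tfrac72\delta^2.$$
The right side is at most $-\delta/3$ unless (3.2) holds. At the final point $x$ we thus have $\psi(x)\le\psi(0)+r^2+\eta+\frac72\delta^2\le\psi(0)+2r^2$, so (3.3) applies.

If (3.2) holds at the last step, then
$$\Big\|\sum_i\lambda_i(x)\nabla f_i(w+x)\Big\|\le\|\nabla\psi(x)+\nabla R(x)\|+2r\|\lambda(x)-\bar\lambda\|_1\le0.6.$$
Also $\Phi(w+x)\le\psi(0)+3r^2\le-2$, so Step 3 gives an output. If (3.2) never holds, Lemma 2.2 yields
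$$\Phi(w+x)\le(\psi+R)(x)+r^2\|\lambda(x)-\bar\lambda\|_1+\frac{r^4}{2s}\le\psi(0)-\frac r{100},$$
which again suffices.

A round uses $O(m)$ evaluations, and the expected number of rounds is $O(1+T/\sqrt m)$. Stopping at three times this bound gives success probability at least $2/3$.

It is enough to store $w$ and the $O(m)$ indices and rounded answers of the current round, since everything else is a function of these. All points have norm $O(T+r)$, so $O(mnb)$ bits suffice. □

### 3.3. A chain of targets and keys

Both lower bounds use one construction. Reaching the $j$-th target reveals the $j$-th key, and holding that key reveals a hint to the next target. Chains of hidden directions come from [4], and smooth indicators of progress from [1].

Fix a $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\chi'>0$ on $(0,1)$. Put $\rho=2^{-25}$. The variables are $x\in\mathbb R^p$ and $w=(w_1,\dots,w_K)$, where $w_j\in\mathbb R^D$ and $D=\lceil3\log(100K(mK+1))\rceil$.

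Given *targets* $\xi_j\in\mathbb R^p$ and *keys* $\kappa_j\in\mathbb R^D$ of norm $10$, define
$$r_j=\|w_j-\kappa_j\|,\qquad s_j=\chi(2-r_j),\qquad\alpha_j=(1-s_j)\prod_{l<j}s_l,\qquad G_j(x)=\chi\Big(2-\frac{2\|x-\xi_j\|}\rho\Big).$$
Choose an absolute $\nu\in(0,1)$ with $\nu\|\nabla G_j\|\le\rho/4$. For a large absolute constant $\Lambda$, let
$$h(x,w)=\tfrac12\|x\|^2+\sum_{j=1}^K\Big[\Lambda\big(\chi(r_j/3)-1\big)+(\|w_j\|-10)_+^2+\nu\alpha_jG_j(x)\big(\chi(r_j/40)-\chi(1/4)\big)\Big].$$
Then $h(0)=0$, $h\ge-\Lambda K-1$, and $h$ is coercive.

**Lemma 3.2.** *If functions $U_j$ and their first two derivatives are bounded by $1$, then the first two derivatives of $\sum_j\alpha_jU_j$ are bounded by $C$. In particular, $\nabla h$ is $C$-Lipschitz and $\|\nabla h(0)\|\le C$.*

*Proof.* Consider independent trials with success probabilities $s_l$. Then $\alpha_j$ is the probability that the first failure occurs at $j$. For constants $|t_j|\le1$, the polynomial $P=\sum_jt_j\alpha_j$ is multilinear in $s_1,\dots,s_K$, and
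$$|\partial_lP|\le2\prod_{i<l}s_i,\qquad|\partial_l\partial_{l'}P|\le2\prod_{i<l',\,i\ne l}s_i\quad(l<l').$$

Since $1-s_l$ is nonnegative and has a bounded Hessian, $\|\nabla s_l\|^2\le C(1-s_l)$. Hence $\|\nabla_wP\|^2$ is at most $C$ times the probability of at least one failure. Similarly, the squared norms of the off-diagonal blocks of $\nabla_w^2P$ sum to at most $C$ times the probability of at least two failures. The diagonal blocks $\partial_lP\,\nabla^2s_l$ are bounded.

Choosing the signs $t_j$, we see that the first and second derivatives of the $\alpha_j$ along any unit vector have absolute sums at most $C$. The product rule finishes the proof. □

**Lemma 3.3.** *Let $\varphi_j\in C^1(\mathbb R^p)$ satisfy $|\varphi_j|\le1000$, $\|\nabla\varphi_j\|\le8$, and $\nabla\varphi_j=\xi_j$ on $\|x\|\le9$. Put $H=h-\sum_j\alpha_j\varphi_j(x)$. Then $\|\nabla H\|\ge c$ wherever some $r_j$ exceeds $1$.*

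*Proof.* Let $j$ be the first index with $r_j>1$. Let $\partial$ denote the derivative along the unit vector $(\kappa_j-w_j)/r_j$ in block $j$. Then $\partial r_j=-1$ and
$$\partial(\|w_j\|-10)_+^2\le-2(\|w_j\|-10)_+^2/r_j. \tag{3.4}$$
If $r_j\le2$, then $\partial H\le-\Lambda\chi'(r_j/3)/3+C\le-1$ once $\Lambda$ is large. This fixes $\Lambda$.

Let $r_j>2$. For small changes of $x$ and $w_j$, we have $\alpha_j=1$ and all other $\alpha_l$ vanish. We may assume that $\|\nabla_xH\|\le\rho/4$. The choice of $\nu$ then gives $\|x-\nabla\varphi_j(x)\|\le\rho/2$. Thus $\|x\|\le9$, $\|x-\xi_j\|\le\rho/2$ and $G_j(x)=1$.

For $r_j\le30$, it follows that $\partial H\le-\nu\chi'(r_j/40)/40\le-c$. For $r_j>30$, we have $\|w_j\|-10\ge r_j/3$, and (3.4) gives $\partial H\le-1$. □

In the problems below, the keys are independent and uniform on their sphere, and independent of all other data. They enter only through $h$ and the $\alpha_j$. Let $F^{(j)}$ be obtained from $F$ by replacing $s_l$ by $0$ and $\chi(r_l/3)$ by $1$ for all $l\ge j$.

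The *staged run* of an algorithm begins in stage 1. In stage $j$, queries are answered from $F^{(j)}$. The stage is completed by the first query with $\|x-\xi_j\|\le\rho$, and the next query belongs to stage $j+1$. Given an integer $q$ with $1\le q\le m$, we call a stage *short* if it is completed within $q$ evaluations.

**Lemma 3.4.** *Let $\mathcal R$ be an event of probability at least $0.99$ on which $F$ is admissible and every solution has $r_K\le1$. Suppose that, for each deterministic $S$-bit algorithm with at most $qK/2$ evaluations and each $j$,*
$$\mathbb P(\mathcal R\text{ holds and stage }j\text{ is short})\le1/20. \tag{3.5}$$
*Then $N(S)>qK/2$.*

*Proof.* Fix the random string of an algorithm with at most $qK/2$ evaluations, and regard its output as one more query. No answer before the completion of stage $l$ depends on $\kappa_l$. By Lemma 2.1(c) and the choice of $D$, with probability at least $0.99$ every query made in a stage $j$ has $r_l>3$ for all $l\ge j$.

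In that case the staged and true runs agree through stage $K$. On $\mathcal R$, success then requires the completion of all $K$ stages, of which at least $K/2$ must be short. By (3.5) and Markov's inequality, the probability of success together with $\mathcal R$ is at most $0.11$. Averaging over the random string gives the claim, since $0.11<0.99\cdot2/3$. □

We also use the radial map
$$\pi(x)=\frac x{\|x\|}\int_0^{\|x\|}\big(1-\chi(t-100)\big)\,dt,\qquad\pi(0)=0.$$
In every dimension it is $1$-Lipschitz, bounded by $101$, and equal to the identity on $\|x\|\le100$. Its second derivative is bounded by $C$.

### 3.4. The lower bound for limited memory

The targets will be dense combinations $A^Te$ of the rows $a_i$ of one random matrix $A$, and each objective will carry at most one row. The difficulty is that a query near any earlier target reveals that target exactly. We control this extra information by drawing the coefficients $e$ from a suitable code.

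Let $k\ge4$, $q=\lfloor k/4\rfloor$ and $\beta=8\rho=2^{-22}$.

**Lemma 3.5.** *There is a set $\mathcal E\subset\mathbb R^k$ of $4^k$ vectors, with norms at most $4$ and mutual distances at least $\beta$, having the following property. Let $I\subset\{1,\dots,k\}$ with $|I|\le q$, and let $e^1,\dots,e^q\in\mathcal E$ be distinct. Let $V_l$ be spanned by the coordinate vectors indexed by $I$ and by $e^1,\dots,e^{l-1}$. Then $\operatorname{dist}(e^l,V_l)\ge\beta$ for at least $q/2$ indices $l$.*

*Proof.* Draw the vectors independently from $\mathcal N(0,I_k/k)$. By Lemma 2.1(a), the conditions on norms and distances fail with probability at most $4^ke^{-6k}+(32\beta)^k$.

Since $\dim V_l\le k/2$, the same lemma, applied in $V_l^\perp$, bounds the conditional probability of $\operatorname{dist}(e^l,V_l)<\beta$ by $(4\beta)^{k/2}=2^{-10k}$. A union bound over $I$, the sequence, and the set of bad indices gives $2^k4^{kq}2^q2^{-5kq}\le2^{-kq}$. The three failure probabilities sum to less than one. □

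Fix such a set $\mathcal E$ and an ordering of it. A *procedure* makes at most $q$ adaptive deterministic queries $(i,x)$ to a matrix $A\in\mathbb R^{k\times p}$. Each answer contains the row $a_i$. It also contains $(e,A^Te)$ for the first $e\in\mathcal E$ with $\|x-A^Te\|\le\rho$, if there is one. In that case the procedure *finds* $e$.

The next lemma says that no memory state, even one chosen with full knowledge of $A$, makes more than a tiny fraction of the targets cheap to find.

**Lemma 3.6.** *Let $A$ have independent $\mathcal N(0,1/p)$ entries, with $p\ge24k$. Fix procedures $\mathcal P_{\sigma,e}$ for $\sigma\in\Sigma$ and $e\in\mathcal E$, where $|\Sigma|\le2^{pq/2}$. With probability at least $1-2^{-pq/4}$, every $\sigma$ satisfies*
$$\#\{e\in\mathcal E:\mathcal P_{\sigma,e}\text{ finds }e\}\le q\,2^k.$$

*Proof.* Suppose that the inequality fails for $\sigma$. As in cell sampling [17], group the successful procedures by the set of rows they read. Some $q$ of them read the same set $I$, and $|I|\le q$.

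Run these procedures one after another. The combined run makes at most $q^2$ queries, reads only rows in $I$, and finds at least $q$ distinct vectors. Let $e^1,\dots,e^q$ be the first $q$ distinct vectors found, and let $t_1<\dots<t_q$ be the times at which they are first found.

A *certificate* lists $\sigma$, the set $I$, the $q$ procedures, the vectors $e^l$ and the times $t_l$. The number of possible certificates is at most
$$|\Sigma|\,2^k\,4^{2kq}\,(q^2)^q\le|\Sigma|\,2^{6kq}\le2^{3pq/4}.$$

Fix a certificate, and let $V_l$ be as in Lemma 3.5. Replay the combined run up to query $t_l$ by the following rules.

- Rows in $I$ are read from $A$.
- At time $t_{l'}$, with $l'<l$, the pair $(e^{l'},A^Te^{l'})$ is returned.
- At any other time, the search for $e$ is restricted to the vectors already found.

Let $x^l$ be the point of query $t_l$, or zero if the replay cannot be carried out. It is a function of the restriction of $A^T$ to $V_l$. If the certificate describes the true run, then the replay reproduces that run, and so
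$$\|x^l-A^Te^l\|\le\rho,\qquad l=1,\dots,q. \tag{3.6}$$

The restriction of $A^T$ to $V_l$ determines the first $l-1$ events in (3.6). Given this restriction, $A^Te^l$ is Gaussian with covariance $\operatorname{dist}(e^l,V_l)^2I_p/p$. When the distance is at least $\beta$, the $l$-th event has conditional probability at most $(2\rho/\beta)^p=4^{-p}$.

By Lemma 3.5, this applies to at least $q/2$ indices. Thus (3.6) has probability at most $2^{-pq}$, and a union bound over certificates completes the proof. □

**Theorem 3.3.** *Let Assumption 3.1 hold. If $S\le cmn$, then $N(S)\ge cmT$. This remains true for problems whose objectives differ by linear functions, whose initial level set is bounded, and which have an objective bounded below by $-\Delta$.*

*Proof.* Put $k=\lfloor(m-1)/2\rfloor$ and $K=\lfloor c_1T\rfloor$, with $c_1$ a small absolute constant. The variables are $(x,y,w)$, with $y\in\mathbb R^k$ and $p=n-k-KD\ge n/2$.

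Draw $A$ as in Lemma 3.6. Draw $e_1,\dots,e_K$ independently and uniformly from $\mathcal E$, and set $\xi_j=A^Te_j$. With $\Delta_0=\Lambda K+1001$ and $M=4\sqrt k\,\Delta_0$, define
$$f_0=h(x,w)-\sum_j\alpha_j\,\pi(\langle e_j,y\rangle),\qquad f_{i,\pm}=f_0\pm M(\langle a_i,x\rangle-y_i)\quad(1\le i\le k).$$
Repeat $f_0$ if one more objective is needed. Let $\mathcal R$ be the event in Lemma 2.1(b).

*Admissibility and solutions.* By Lemma 3.2, the gradients are $C$-Lipschitz. We have $f_0\ge-\Delta_0$, and on $\mathcal R$ the initial gradients have norm at most $C\sqrt m\,K$. On the level set, $M|\langle a_i,x\rangle-y_i|\le\Delta_0$, so $\|y-Ax\|\le1/4$. Since $h$ is coercive, the level set is bounded.

Take a point of the level set, and consider the affine subspace through it on which $y-Ax$ is constant. There, each objective differs by a constant from the function $H$ of Lemma 3.3, with
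$$\varphi_j(x)=\pi(\langle\xi_j,x\rangle+t_j),\qquad|t_j|\le1.$$
On $\mathcal R$ we have $\|\xi_j\|\le8$, so that lemma applies. A unit direction $(d_x,d_w)$ lifts to the direction $(d_x,Ad_x,d_w)$, which has norm at most $3$. By (2.1), there is an absolute $\varepsilon_0>0$ such that $\|u\|>\varepsilon_0$ at every point of the level set with $r_K>1$.

Rescale by Remark 2.1 so that $\varepsilon_0$ becomes $\varepsilon$. For small $c_1$ and large $C_0$, the problem is admissible on $\mathcal R$, and every solution has $r_K\le1$.

*Short stages.* Fix a deterministic algorithm, a stage $j$, all keys, and $e_1,\dots,e_{j-1}$. On $\mathcal R$, the points $A^Te$ with $e\in\mathcal E$ are at least $\beta/2=4\rho$ apart, so at most one of them lies within $\rho$ of a given $x$. Once $e_j$ is specified, an evaluation of $F^{(j)}$ can therefore be computed from one query of a procedure.

Let $\Sigma$ be the set of pairs consisting of a step number and a memory state. Let $\mathcal P_{\sigma,e}$ use this computation to simulate up to $q$ evaluations of stage $j$, starting from $\sigma$ and taking $e_j=e$. These procedures are defined without reference to $A$. Moreover, $|\Sigma|\le(mK+1)2^S\le2^{pq/2}$ when $S\le cmn$.

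The pair $\sigma$ at which stage $j$ actually starts depends on $A$, but not on $e_j$. If $\mathcal R$ holds and the stage is short, then $\mathcal P_{\sigma,e_j}$ finds $e_j$. By Lemma 3.6, this has probability at most
$$2^{-pq/4}+q\,2^k/4^k\le1/20.$$
Lemma 3.4 now gives $N(S)>qK/2\ge cmT$. □

### 3.5. The lower bound for unlimited memory

We finally show that Theorem 3.2 has the right order. Each target is now spread thinly over all objectives, in the spirit of the finite-sum construction of Peng, Tang and Jia [18].

**Theorem 3.4.** *Let Assumption 3.1 hold, and let $T\ge m^3$. Then $N(S)\ge c\sqrt m\,T$ for every $S$.*

*Proof.* Put $K=\lfloor c_1T/\sqrt m\rfloor$. Let $y$ range over the hyperplane $\sum_iy_i=0$ in $\mathbb R^m$, and let $p=n-(m-1)-KD\ge n/2$. Draw independent vectors $a_{ij}\sim\mathcal N(0,I_p/p)$, and define
$$\xi_j=\frac1{\sqrt m}\sum_ia_{ij},\qquad g_i=\sqrt m\sum_j\alpha_j\langle a_{ij},\pi(x)\rangle,\qquad f_i=h-g_i+my_i.$$
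Let $\mathcal R$ be the event that all $a_{ij}$ and $\xi_j$ have norm at most $4$. By Lemma 2.1(a), it has probability at least $0.99$. On $\mathcal R$, the gradients are $C\sqrt m$-Lipschitz, $\|\nabla g_i\|\le C\sqrt m$, and $\|\nabla f_i(0)\|\le Cm$.

The average of the objectives is the function $H$ of Lemma 3.3, with $\varphi_j=\langle\xi_j,\pi(x)\rangle$. In particular, $\max_if_i\ge-CK$.

Suppose that $r_K>1$, and let $d$ be the unit steepest descent direction of $H$. Write $\bar g$ for the average of the $g_i$. Extend $d$ by the components $d_{y_i}=\langle\nabla g_i-\nabla\bar g,d\rangle/m$, which sum to zero and form a vector of norm at most $C$. Along the extended direction, every objective has derivative $-\|\nabla H\|$. Hence $\|u\|\ge c$. After rescaling, the problem is admissible on $\mathcal R$ and every solution has $r_K\le1$.

Take $q=\lfloor m/2\rfloor$. Up to and including the query that completes stage $j$, the query points agree with those of the run in which $G_j$ is replaced by zero. In that run, each of the first $q$ queries of the stage is chosen after seeing fewer than $m/2$ of the vectors $a_{1j},\dots,a_{mj}$. Conditionally, $\xi_j$ is Gaussian with covariance $tI_p/p$ for some $t\ge1/2$.

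The stage is therefore short with probability at most $m(4\rho)^p\le1/20$. Lemma 3.4 gives $N(S)>qK/2\ge c\sqrt m\,T$. □

Theorems 3.1–3.4 together give the threshold.

**Corollary 3.1.** *Let Assumption 3.1 hold, with $T\ge m^3$ and $n\ge\Gamma^3$. Then (1.3) holds, with absolute constants.*

## 4. Comparisons and discussions

The table lists worst-case bounds under the assumptions of Corollary 3.1.

| Technique | Memory in bits | Evaluations |
|---|---|---|
| Steepest descent with a stored Jacobian | $O(mnb)$ | $O(mT)$ |
| Algorithm 1 | $O(nb)$ | $O(mT)$ |
| Any algorithm | at most $cmn$ | $\Omega(mT)$ |
| Algorithm 2 | $O(mnb)$ | $O(\sqrt m\,T)$ |
| Any algorithm | unlimited | $\Omega(\sqrt m\,T)$ |

The bounds of the usual implementation can thus be improved in either resource: by a factor $m$ in memory, or by a factor $\sqrt m$ in evaluations. Once $m$ exceeds a constant multiple of $b$, the first range in (1.3) is nonempty and no algorithm achieves both improvements.

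The gap is larger when the objectives differ by linear functions. After one sweep has stored the differences of the gradients, a single evaluation gives the whole Jacobian. Continuing Step 0 of Algorithm 2 until it stops then takes $O(m+T)$ evaluations. By Theorem 3.3, the same class needs $\Omega(mT)$ evaluations with $cmn$ bits.

The classical complexity bound for steepest descent involves no bound on the gradients. We introduce $\gamma$ so that numbers can be stored in finitely many bits, and it enters Theorems 3.1 and 3.2 through its logarithm, apart from the dimension condition $n\ge\Gamma^3$. Theorem 3.3 does require gradients of order $\sqrt m\,L\Delta/\varepsilon$. Its instances have steep, strongly conflicting objectives and little room for common improvement. It does not cover the limit $\varepsilon\to0$ with $L$, $\Delta$ and $\gamma$ fixed.

Only evaluations and the memory kept between them are counted, and arithmetic is free. Both algorithms use the parameters of the class, and Algorithm 1 takes steps of fixed length in place of the Wolfe steps of [23]. We make no claim about running times.

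## 5. Concluding remarks

In the high-dimensional regime studied here, a vector CG technique can run in the memory of a scalar one. Its number of evaluations is then optimal, up to a constant, among all randomized algorithms with at most $cmn$ bits. Unlike in the scalar and finite-sum cases, more memory does help: for $T\ge m^3$, room for the Jacobian saves a factor of order $\sqrt m$, and further memory saves nothing.

Three questions remain open: the position of the step between $cmn$ and $Cmnb$, the trade-off for smaller $\gamma$, and the cost of working with $O(nb)$ bits when $n$ is much smaller than $m^2$.
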